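# CoVote: Trading Lifespan for Population in Sybil-Resistant Recommendation with Independent Voters

Claude

*Autonomous unpublished manuscript*

## Abstract

The loss of DSybil is optimal when honest users vote in the worst possible pattern. Its analysis suggests that the *lifespan* of those users matters far more than their *population*. This paper asks whether that remains true when they vote independently.

It does not. Suppose that $N$ interchangeable honest users spread independent votes over the good objects, with a known turnout per round. The attacker casts up to $M$ votes per object and sees every honest vote except future ones. We show that per-round loss $\varepsilon$ is achievable once there are on the order of $1/\varepsilon$ honest votes per object, $\varepsilon^{-2}\log M$ votes per honest user, and $\varepsilon^{-2}\log^3M$ rounds, provided that $N$ and the number of rounds are at most $M$. None of these thresholds depends on the number $u$ of objects per round, and the first does not depend on $M$. Under uniform honest voting with $M\gg N$, DSybil needs $\Omega(u\log(M/N))$ votes per honest user.

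For uniform voting, in an explicit range of parameters, we also prove the converse: the per-round loss can vanish only if the honest votes per object grow and the lifespan outgrows $\log M$. The result is information-theoretic, and our algorithm is not computationally efficient.

## 1. Introduction

A recommendation system shows a user, Alice, objects that other identities have voted for. An attacker can create sybil identities that outnumber the honest voters by orders of magnitude. Alice must then rely on her *guides*, the honest users who share her taste, without knowing who they are.

**Trust-based defenses and their cost.** DSybil, by Yu, Shi, Kaminsky, Gibbons and Xiao [1], makes $O(\mathscr D\log M)$ bad recommendations. Here $M$ bounds the sybil votes on one object, and $\mathscr D$ is the number of guides needed to cover a constant fraction of the good objects. The same paper proves a matching worst-case lower bound.

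Suppose that each round offers $u$ new objects and that a guide casts $y$ votes in its lifetime. The guarantee then amounts to a per-round loss of order $u\log M/y$. The factor $u$ arises because DSybil learns about a guide only when Alice consumes an object that the guide voted for.

Can more guides remove this factor? Section 6 of [1] replicates each guide $x$ times and finds that $\log M$ merely becomes $\log(M/x)$. It concludes that lifespan is far more valuable than population. However, replicas vote in lockstep, whereas the stochastic models in [1] let each guide pick its objects at random.

**Our goal and approach.** We study the following question:

*If the guides vote independently, can a moderate population of them make up for a short lifespan?*

Independent guides keep meeting on the same objects, each time with a fresh random partner. These meetings also occur on objects that Alice never consumes. We prove that an attacker cannot keep imitating them in many mutually inconsistent ways.

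**Our contributions and results.** Consider $\tau$ rounds in which $N$ interchangeable guides cast about $w$ votes per object and $y$ votes each. The attacker cannot see their future votes. Section 3 gives the full model.

- **Population removes the factor $u$.** If the guides' votes are well spread over the good objects and $N,\tau\le M$, our algorithm *CoVote* has per-round loss
$$O\left(\frac1w+\sqrt{\frac{\log M}{y}}+\sqrt{\frac{\log^3M}{\tau}}\right).$$
Theorem 1 also covers guides that make mistakes or follow trends.
- **DSybil does not benefit.** Under uniform voting with $M\gg N$, it can be held to the loss of random guessing until $y$ is of order $u\log(M/N)$ (Theorem 4).
- **Both resources are needed.** Under uniform voting and the parameter restrictions of Corollary 7, the optimal per-round loss tends to zero *if and only if* $w\to\infty$ and $y/\log M\to\infty$.

For example, take uniform voting with $u=M^{1/4}$ and $w=\log M$. CoVote has vanishing per-round loss with $y=\log^2M$ and $\tau=\log^4M$. With the same population, DSybil is still guessing at $y=M^{1/4}$.

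CoVote is given the parameters of the model and is obtained by solving a very large finite game. It shows what the votes make possible, and is not a practical replacement for DSybil.

## 2. Related Work

**Recommendation with worst-case voters.** Gilbert, Liu and Yu [2] consider $n$ voters, of whom $P$ share Alice's taste. For perfect peers and a constant number of objects per round, the optimal loss is $\Theta(\log(n/P))$. Their upper and lower bounds both grow almost linearly with the number of objects. A similar factor is the worst-case price of bandit feedback in learning with experts [3]. In [1] and [2], population enters only through a logarithm. Christiano [4] obtains strong guarantees against a dishonest majority, but with full feedback.

**Crowdsourcing with a dishonest majority.** The closest work uses random honest ratings and a few verified labels, in a one-shot setting [5, 6, 7]. Let $\alpha$ be the honest fraction, which corresponds to about $w/M$ here.

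Steinhardt, Valiant and Charikar [5] use $\tilde O(\alpha^{-3})$ ratings per worker at constant accuracy. Both the lifespan and the honest ratings per item are then polynomial in $1/\alpha$. Meister and Valiant [7] need only $r\approx\log(1/\alpha)$ ratings per worker, but more than $n^r$ workers for $n$ items.

We obtain logarithmic lifespan together with a number of honest votes per object that is independent of $\alpha$. We know of no earlier guarantee with both properties. Our result does not subsume theirs, since their algorithms are efficient and our proof uses the fact that future honest votes are hidden.

**Techniques.** Learning from unlabeled data through conditional independence goes back to co-training [8]. Conditioning on a few random variables to weaken correlations is the pinning argument of [9, 10]. Charging loss to information and then applying the minimax theorem follows [11, 12], and the Hellinger-type comparison in Section 5.3 is familiar from first-order bandit bounds [13]. Our new ingredient is Lemma 2, which applies pinning at every scale to a random pairing of the honest votes.

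## 3. System Model and Attack Model

**Objects and rounds.** We consider a window of $\tau$ rounds with a fixed, unknown set of $N$ guides. The adversary names all identities, so names reveal nothing. Round $t$ proceeds as follows.

1. The adversary picks a nonempty set $U_t$ of at most $u$ objects and decides which are good. It also picks a *tally* of nonnegative integers $(c_o)_{o\in U_t}$. The total $s_t$ satisfies $m\le s_t\le\min(N,m+u)$.
2. These $s_t$ votes are assigned to $s_t$ distinct guides, uniformly at random and independently of the past.
3. The adversary sees the result and adds at most $M$ sybil votes to each object.
4. Alice sees all votes and who cast them. She consumes one object and learns whether it is good.

The *loss* $L$ is the number of bad objects consumed. The adversary is adaptive, computationally unbounded, and free to create new identities. Honest non-guides are counted as sybils.

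**Votes.** Step 2 says that the guides are interchangeable. It holds, for example, when a random set of guides votes independently according to a common distribution.

Fix $q\in(0,1]$. The *waste* of round $t$ is
$$\eta_t=1-\sum_{o\text{ good}}\min\left\{\frac{c_o}{s_t},\ \frac1{q|U_t|}\right\}.$$
This is the fraction of guide votes that land on bad objects or exceed $1/q$ times an object's equal share.

**Uniform voting.** Our lower bounds use the following special case. Each round has $u=2g$ objects, of which the adversary selects $g$ to be good. Then $m$ uniformly chosen guides each vote for an independent, uniformly random good object.

| Symbol | Meaning |
|---|---|
| $N$, $m$ | number of guides; minimum turnout per round |
| $u$, $\tau$ | maximum objects per round; number of rounds |
| $M$ | maximum sybil votes per object |
| $w=m/u$ | population, measured in guide votes per object |
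| $y=\tau m/N$ | lifespan, measured in votes per guide |
| $\Lambda=\ln\big(e(1+yM/w)\big)$ | logarithmic size of the attack |

*Table 1. Key notation.*

Logarithms are natural unless marked otherwise. We write $H$ for entropy, $I$ for mutual information, and $\mathrm{kl}$ for binary relative entropy.

## 4. Leveraging Agreement: The Opportunity and the Difficulty

**The opportunity.** If half of the objects are bad, two guides vote for the same object twice as often as two random voters do. A large set of identities with this excess agreement points to a candidate set of good objects.

**The difficulty.** When $y\ll u$, almost no two guides ever meet, so pairwise tests fail. When $w\ll M$, the attacker can assemble many fake communities, even ones that borrow real guides. Treating every possible community as a hypothesis is too expensive, because there are about $e^{N\Lambda}$ of them.

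**The way forward.** We show that learning the names of a *few* random guides would remove almost all uncertainty about the honest tally, on average over the rounds. Alice is not told these names. But they carry little information, so her feedback can substitute for them at small cost.

## 5. The CoVote Recommendation Algorithm

**Theorem 1.** *Given $N,m,u,\tau,M$ and $q$, there is an algorithm such that, against every adversary of Section 3,*
$$\frac{E[L]}{\tau}\le 12\bar\eta+O\left(\frac1w+\sqrt{\frac\Lambda y}+\Lambda\sqrt{\frac{\ln m+1/q}{\tau}}\right),$$
*where $\bar\eta=\frac1\tau\sum_tE[\eta_t]$ and the hidden constant is absolute.*

We may assume $w\ge8$, $y\ge64\Lambda$ and $\tau\ge\ln m+1/q$, since otherwise the bound is trivial.

### 5.1. Playing Against a Known Attack

**A finite game.** Alice keeps only one vote per identity per round. At most $n=N+\tau uM$ identities vote in the window. She gives each, on first appearance, a uniformly random unused name in $[n]$. This lazily samples a random injection, so it is equivalent to naming the guides before the first round.

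It therefore suffices to consider the following finite game. The adversary first picks the guide set $\Gamma\subseteq[n]$, with $|\Gamma|=N$. In step 3 of each round, it lets every other name vote once or abstain. Note that $\Lambda=\ln(en/N)$.

We first treat a known randomized adversary. The minimax theorem will remove this assumption. Let $F_t$ be everything Alice has seen and done before round $t$. Let $X_t$ consist of $U_t$ and all votes of round $t$.

**Algorithm description.** Drop the subscript $t$ and define
$$P=\sum_o\lfloor c_o/2\rfloor,\qquad R(o)=\frac{\lfloor c_o/2\rfloor}{P},\qquad \gamma(o)=\mathbf 1[o\text{ good}]\cdot\min\left\{R(o),\frac1{q|U|}\right\}.$$
Thus $R$ is essentially the normalized honest tally, and $\gamma$ is its useful part. Both are hidden from Alice.

> **In each round:**
> compute $\nu(o)=E[\gamma(o)\mid F,X]$ for every object;
> let $S=\{o:\nu(o)\ge 1/(4|U|)\}$;
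> if $\nu(S)\ge1/2$, recommend $o\in S$ with probability $\nu(o)/\nu(S)$;
> otherwise recommend any object.

*Figure 1. CoVote against a known randomized adversary.*

**Algorithm intuition.** The score $\nu(o)$ plays the role of total trust. Unlike DSybil's trust, it depends on the votes for all objects, consumed or not. Restricting to $S$ ensures that every object that may be recommended is sampled often enough to learn from.

### 5.2. A Few Guides Determine the Tally

Let $Z$ be a list of $C$ independent uniform samples from $\Gamma$, drawn once and used only in the analysis. Let $O_t$ be an object drawn from $R$ in round $t$.

**Lemma 2.** *Let $B\ge2$ be a power of two, and suppose that $u,B\le m/4$. For any strategies of the two players in the finite game,*
$$\frac1\tau\sum_tI(O_t;\Gamma\mid F_t,X_t,Z)\le\frac{16u+8B}{m}+\frac\Lambda C+2\sqrt{\frac{2\Lambda}{y}}+\frac{4C\Lambda\log_2B}{\tau}+\frac{2N\Lambda}{B\tau}.$$

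*Proof.* **Blocks and information budgets.** A *$b$-block* is a uniformly random ordered tuple of $b$ distinct guides. Its entropy given $\Gamma$ is $b\theta_b$, where
$$\theta_b=\tfrac1b\ln\big(N(N-1)\cdots(N-b+1)\big)\ge\ln(N/e).$$

For each $b\in\{1,2,4,\dots,B/2\}$, draw $C$ blocks of size $b$. Given $\Gamma$, all blocks are independent of each other and of the play. For $0\le j\le C$, let $Z_{b,j}$ consist of all blocks of size less than $b$ and the first $j$ blocks of size $b$. It contains at most $2Cb$ names, and we take $Z=Z_{1,C}$.

A collection $Y$ of blocks with $k$ names in total satisfies $I(Y;\Gamma)\le k\ln n-k\ln(N/e)=k\Lambda$. Also $H(\Gamma)\le\ln\binom nN\le N\Lambda$. The chain rule and data processing give
$$\sum_tI(X_t;Y\mid F_t)\le k\Lambda,\qquad\sum_tI(X_t;\Gamma\mid F_t)\le N\Lambda.\tag{1}$$

Now fix a round. Until the final step, every entropy and mutual information is also conditioned on $F_t$.

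**Pairing the votes.** Draw a uniformly random sequence of $P$ disjoint ordered pairs of guides, subject to the two members of each pair voting for the same object. We have $2P\ge m-u\ge B$. Let $V_b$ be the first $b$ names in this sequence. The object of the first pair has law $R$, so we take it to be $O$. We use two properties.

- **(P1)** Given $F_t$, $\Gamma$ and all the blocks, $V_b$ is a fresh $b$-block. Indeed, step 2 and the pairing rule are invariant under permutations of $\Gamma$.
- **(P2)** Given $F_t$, $\Gamma$, the blocks and $X$, the pairs are exchangeable, and so are the two members of a pair.

For a collection $Y$ of blocks, or for $Y=\Gamma$, put
$$\sigma_b(Y)=\frac{H(V_b\mid Y)}b,\qquad\varphi_b(Y)=\frac{I(V_b;X\mid Y)}b.$$
Fix $j\in\{0,\dots,C-1\}$. Abbreviate $Z_b=Z_{b,j}$, and let $\delta_b=\sigma_b(Z_b)-\sigma_{2b}(Z_b)$.

We will bound $\varphi_2(Z_1)$ from below and $\varphi_B(\Gamma)$ from above, and then connect the two.

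**Step 1: the smallest scale.** Write $V_2=(v,v')$. Given $X$, each of $v$ and $v'$ determines $O$. By subadditivity and (P2),
$$H(V_2\mid X,Z_1)\le H(O\mid X,Z_1)+2H(v\mid O,X,Z_1)=2H(v\mid X,Z_1)-H(O\mid X,Z_1).$$
Since $H(V_2\mid Z_1)=2H(v\mid Z_1)-2\delta_1$, we get
$$2\varphi_2(Z_1)\ge H(O\mid X,Z_1)-2\delta_1+2I(v;X\mid Z_1).$$

To bound the last term, let $\tilde v$ be the $(j+1)$st block of size one, and let $i_j=I(\tilde v;X\mid Z_1)$. By (P1), $v$ and $\tilde v$ have the same joint law with $(F_t,Z_1)$. Let $\bar a$ be the probability that a name with this law casts a vote in $X$, when the name and $X$ are drawn independently given $(F_t,Z_1)$.

Under the true law, $v$ always votes, while $\tilde v$ votes with some probability $a\in[m/N,(m+u)/N]$. Data processing gives
$$I(v;X\mid Z_1)\ge\ln(1/\bar a),\qquad i_j\ge\mathrm{kl}(a\|\bar a)\ge a(e^x-1-x),\quad\text{where }x=\ln(\bar a/a).$$
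Hence $x\le\sqrt{2i_j/a}$, and so
$$2\varphi_2(Z_1)\ge H(O\mid X,Z_1)-2\delta_1+2\ln\frac N{m+u}-2\sqrt{\frac{2Ni_j}m}.\tag{2}$$

**Step 2: the largest scale.** Condition on $X$, $\Gamma$ and the first $k<B/2$ pairs. Let $c'_o$ count the guides who voted for $o$ and are not in those pairs. A particular ordered pair of these guides comes next with probability
$$\frac{\lfloor c'_o/2\rfloor}{(P-k)\,c'_o(c'_o-1)}\le\frac1{2(P-k)(c'_o-1)}.$$

Let $O'$ be the object of the next pair, and put $m'=m-u-B\le2(P-k)$. For $c'_o\ge2$ we have $c_o/(c'_o-1)\le2+(c_o-c'_o)$. Therefore
$$E\left[\frac{c_{O'}}{c'_{O'}-1}\right]\le\frac1{2(P-k)}\sum_{o:\,c'_o\ge2}\left(c_o+\frac{c_o}{c'_o-1}\right)\le\frac{s_t+2u+2k}{m'}\le\frac{m+3u+B}{m'}.$$

Now average over the conditioning. By (P2), $O'$ has law $R$ given $X$ and $\Gamma$. Since $c_o\ge m'R(o)$, we have $E\ln c_{O'}\ge\ln m'-H(O\mid X,\Gamma)$. By Jensen's inequality, each of the first $B/2$ pairs thus has conditional entropy at least
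$$2\ln m'-H(O\mid X,\Gamma)-\ln\frac{m+3u+B}{m'}.$$
By (P1), $H(V_B\mid\Gamma)=B\theta_B$. It follows that
$$2\varphi_B(\Gamma)\le H(O\mid X,\Gamma)+2\theta_B-2\ln m'+\ln\frac{m+3u+B}{m'}.\tag{3}$$

**Step 3: connecting the scales.** We alternate two moves.

The first move reveals more guides. If $Y'$ contains $Y$, then
$$I(V_b;X\mid Y)\le I(V_b,Y';X\mid Y)\le I(V_b;X\mid Y')+I(X;Y').$$
The same inequality holds with $Y'=\Gamma$, because the blocks are independent of everything else given $\Gamma$.

The second move doubles the number of pairs. For even $b$, (P2) gives $H(V_{2b}\mid X,Z_b)\le2H(V_b\mid X,Z_b)$. Hence $\varphi_b(Z_b)\le\varphi_{2b}(Z_b)+\delta_b$.

Together, for $b=2,4,\dots,B/2$, the moves give
$$\varphi_b(Z_{b/2})\le\varphi_{2b}(Z_b)+\delta_b+I(X;Z_b)/b.$$
We chain these inequalities and finish by revealing $\Gamma$:
$$\varphi_2(Z_1)\le\varphi_B(\Gamma)+\sum_{b=2,4,\dots,B/2}\left(\delta_b+\frac{I(X;Z_b)}b\right)+\frac{I(X;\Gamma)}B.\tag{4}$$

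**Step 4: the errors $\delta_b$ telescope.** Two independent $b$-blocks can be simulated from one $2b$-block without knowing $\Gamma$. To do so, sample their pattern of coincidences and fill in names from the $2b$-block. So, given $Z_{b,j}$, the $2b$-block carries at least as much information about $\Gamma$ as the two $b$-blocks do. Dividing by $2b$,
$$\sigma_{2b}(Z_{b,j})-\theta_{2b}\ge\tfrac12\big(\sigma_b(Z_{b,j})+\sigma_b(Z_{b,j+1})\big)-\theta_b.$$
Equivalently,
$$2\delta_b\le\sigma_b(Z_{b,j})-\sigma_b(Z_{b,j+1})+2(\theta_b-\theta_{2b}).$$

Averaging over $j$ turns the first difference into $\big(\sigma_b(Z_{b,0})-\sigma_b(Z_{b,C})\big)/C$. These terms telescope across scales too, because $Z_{2b,0}=Z_{b,C}$ and $\sigma_{2b}\le\sigma_b$ by subadditivity. Every $\sigma_b$ lies between $\ln(N/e)$ and $\ln n$. Thus
$$\frac1C\sum_{j}\ \sum_{b=1,2,\dots,B/2}2\delta_b\le\frac\Lambda C+2\ln N-2\theta_B.\tag{5}$$

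**Final step.** Since $Z$ contains $Z_1$, and $O$ is independent of the blocks given $X$ and $\Gamma$,
$$I(O;\Gamma\mid X,Z)\le H(O\mid X,Z_1)-H(O\mid X,\Gamma).$$
Combine (2)–(4), average over $j$, and apply (5). The terms in $\ln N$ and $\theta_B$ cancel. As $m'\ge m/2$, the remaining logarithms satisfy
$$2\ln\frac{m+u}{m'}+\ln\frac{m+3u+B}{m'}\le\frac{16u+8B}m.$$
We obtain
$$I(O;\Gamma\mid X,Z)\le\frac{16u+8B}m+\frac\Lambda C+\frac1C\sum_j\left(2\sqrt{\frac{2Ni_j}m}+\sum_{b=2,4,\dots,B/2}\frac{2I(X;Z_{b,j})}b\right)+\frac{2I(X;\Gamma)}B.$$

Finally, average over the rounds. Since $\sum_ji_j=I(X;Z)$, (1) shows that the average of $i_j$ over $j$ and $t$ is at most $\Lambda/\tau$. By concavity, the square-root term contributes at most $2\sqrt{2\Lambda/y}$. Again by (1), each scale $b$ contributes at most $4C\Lambda/\tau$, and the last term contributes at most $2N\Lambda/(B\tau)$. □

### 5.3. Guarantees Against the Worst-case Attack

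*Proof of Theorem 1.* Fix a randomized adversary and let Alice follow Figure 1. We use the inequality
$$x\le2x'+2\big(\sqrt x-\sqrt{x'}\big)^2\le2x'+2\,\mathrm{kl}(x'\|x)\qquad(x,x'\in[0,1]).\tag{6}$$

Fix a round. Put $\zeta=1-\sum_o\gamma(o)$ and $\kappa=I(O;\Gamma\mid F,X,Z)$. Since $c_o/s_t\le R(o)+1/s_t$, we have $\zeta\le\eta_t+1/w$.

**The loss if $Z$ were known.** Let $\bar R=E[R\mid F,X,Z]$. The expected relative entropy of $R$ with respect to $\bar R$ is $\kappa$. Let Bad be the set of bad objects, so that $R(\mathrm{Bad})\le\zeta$. By (6) and data processing,
$$E[\bar R(\mathrm{Bad})]\le2E[\zeta]+2\kappa.\tag{7}$$

**The cost of not knowing $Z$.** If $\nu(S)<1/2$, then $\sum_o\nu(o)<3/4$, and so $E[\zeta\mid F,X]>1/4$. By Markov's inequality, this has probability at most $4E[\zeta]$.

Otherwise, condition on $(F,X)$ and let $\pi$ be Alice's distribution on $S$. Let $\beta(o)$ be the probability that $o$ is bad. Let $\beta_Z(o)$ and $\nu_Z(o)$ be $\beta(o)$ and $\nu(o)$ conditioned also on $Z$. Then $\nu_Z\le\bar R$, and for $o\in S$,
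$$\frac q4\,\nu_Z(o)\le\frac1{4|U|}\le\pi(o)\le2\nu(o)=2E_Z[\nu_Z(o)].$$
Applying (6) to $\beta(o)$ and $\beta_Z(o)$ gives
$$\sum_{o\in S}\pi(o)\beta(o)\le4E_Z\sum_o\bar R(o)\beta_Z(o)+\frac{16}q\sum_{o\in S}\pi(o)\,E_Z\,\mathrm{kl}\big(\beta_Z(o)\|\beta(o)\big).$$

The first term on the right is $4E[\bar R(\mathrm{Bad})\mid F,X]$. The last sum is the information that this round's feedback gives about $Z$, given $F$, $X$ and Alice's choice. Over the whole window, this information totals at most $I(Z;\Gamma)\le C\Lambda$ in expectation. With (7), we conclude that
$$\frac{E[L]}\tau\le12\bar\eta+\frac{12}w+\frac8\tau\sum_t\kappa_t+\frac{16C\Lambda}{q\tau}.\tag{8}$$

**Choosing the parameters.** Let $C=\big\lceil\sqrt{\tau/(\ln m+1/q)}\,\big\rceil$. Let $B$ be the least power of two that is at least $\max\{2,m\sqrt{\Lambda/y}\}$. Our assumptions give $u,B\le m/4$. Moreover,
$$\frac Bm\le\frac2w+2\sqrt{\frac\Lambda y},\qquad\frac{N\Lambda}{B\tau}\le\sqrt{\frac\Lambda y}.$$
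Lemma 2 and (8) now give the claimed bound against this adversary.

**Removing knowledge of the attack.** Consider the finite zero-sum game with payoff $L-12\sum_t\eta_t$. We have shown that every mixed strategy of the adversary has a response whose expected payoff is at most $\tau$ times the $O(\cdot)$ term of the theorem. By the minimax theorem, a single mixed strategy of Alice achieves this against all adversaries. CoVote is that strategy, which can be computed by linear programming. □

### 5.4. Further Extensions

**Independent guides with imperfect taste.**

**Corollary 3.** *Suppose that in each round $m$ uniformly chosen guides vote independently from a distribution $\rho_t$ chosen by the adversary. Suppose that $\rho_t(\mathrm{Bad})\le\eta$ and $\rho_t(o)\le1/(q_0|U_t|)$, for a constant $q_0\in(0,1]$. If $M\ge2$ and $N,\tau\le M$, then CoVote achieves*
$$\frac{E[L]}\tau\le12\eta+O\left(\frac1w+\sqrt{\frac{\log M}y}+\sqrt{\frac{\log^3M}\tau}\right).$$
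*Uniform voting is a case with $\eta=0$ and $q_0=1/2$.*

*Proof.* Take $q=q_0/2$ and $a=1/(q_0|U_t|)$. Then
$$(c_o/m-2a)_+\le(c_o/m-\rho_t(o)-a)_+\le\frac{(c_o/m-\rho_t(o))^2}{4a}.$$
The variances of the $c_o/m$ sum to at most $1/m$, so $E[\eta_t]\le\eta+1/(4w)$. For $w\ge1$ we have $\Lambda=O(\log M)$, and Theorem 1 applies. For $w<1$ the bound is trivial. □

**Churn.** Alice can restart every $\tau$ rounds. The guides may then be entirely different in each window.

**Several votes per round.** Suppose that the voting guides cast nonempty sets of votes, drawn independently from a common distribution. Alice keeps one uniformly random vote from each identity, and the kept votes fit the model.

## 6. A Deeper Look

This section concerns uniform voting. The proofs are in the appendix.

**DSybil cannot use the population.** The loss of random guessing is $1/2$ per round.

**Theorem 4.** *Run DSybil from zero trust with the parameters of [1, Corollary 4]. Some adversary forces*
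$$\frac{E[L]}\tau\ge\frac12-\frac{Ne^{y/u}}{2M}.$$

For $y\le\frac u2\ln(M/N)$, this is at least $\frac12-\frac12\sqrt{N/M}$.

**Logarithmic lifespan is necessary.** The next bound adapts the halving attack of [1].

**Theorem 5.** *If $M\ge Nm$, then for every algorithm some adversary forces*
$$E[L]\ge\frac14\min\left\{\tau,\ \left\lfloor\frac Nm\ln\frac M{Nm}\right\rfloor\right\}.$$

For $M\ge N^3$ and $M\to\infty$, the per-round loss is therefore $\Omega(\min\{1,\log M/y\})$.

**A growing population is necessary.** If $w$ is bounded, even a lifespan polynomial in $u$ can leave a constant per-round loss.

**Theorem 6.** *Let $g$ be prime, $m\ge g$, and $d\ge1$ an integer. Suppose that $M\ge mg^{d-1}$, $\tau\le g/32$ and $y\le\frac g2(8N)^{-1/d}$. Then for every algorithm some adversary forces*
$$E[L]\ge\tfrac14\big\lfloor\tau e^{-3w}\big\rfloor.$$

**Lifespan and population.** Together, these results determine when the per-round loss can vanish.

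**Corollary 7.** *Consider a sequence of uniform-voting instances with $M\to\infty$, $g$ prime, and*
$$m\ge g,\qquad M\ge N^3,\qquad\tau/\log^3M\to\infty,\qquad\tau\le g/32,\qquad y\le g/(4N^{1/3}).$$
*The minimax per-round loss tends to zero if and only if $w\to\infty$ and $y/\log M\to\infty$.*

*Proof.* Sufficiency is Corollary 3. If $y/\log M$ is bounded along a subsequence, apply Theorem 5. If $w$ is bounded along a subsequence, apply Theorem 6 with $d=3$. □

These restrictions hold, for instance, when $M=g^4$ and $g$ is large, while $N/g$ and $\tau$ are polylogarithmic in $g$, with $m\ge g$ and $\tau\gg\log^3g$.

None of this contradicts the $\Omega(\mathscr D\log M)$ bound of [1]. That construction has only one guide voting in each round. Replicating this guide makes all guide votes coincide, so they are not spread in the sense of Section 3.

## 7. Conclusion

With independent, well-spread honest votes, a modest number of guide votes per object reduces the lifespan needed for small loss from order $u\log M$ to order $\log M$. Corollary 7 shows that, in its range, neither requirement can be dropped.

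The rates are not tight. Our upper bound has $1/w$ and $\sqrt{\log M/y}$, where the lower bounds have $e^{-3w}$ and $\log M/y$. Because of the $1/w$ term, DSybil's bounded total loss remains the better guarantee for very long-lived guides. The main open question is whether an efficient algorithm can obtain the same gain.

## References

[1] H. Yu, C. Shi, M. Kaminsky, P. B. Gibbons, and F. Xiao. DSybil: Optimal sybil-resistance for recommendation systems. In *IEEE S&P*, 2009.

[2] S. Gilbert, X. Liu, and H. Yu. On differentially private online collaborative recommendation systems. arXiv:1510.08546, 2015.

[3] Y. Filmus, S. Hanneke, I. Mehalel, and S. Moran. Bandit-feedback online multiclass classification: Variants and tradeoffs. In *NeurIPS*, 2024.

[4] P. Christiano. Collaborative prediction with expert advice. arXiv:1603.06265, 2016.

[5] J. Steinhardt, G. Valiant, and M. Charikar. Avoiding imposters and delinquents: Adversarial crowdsourcing and peer prediction. In *NIPS*, 2016.

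[6] M. Charikar, J. Steinhardt, and G. Valiant. Learning from untrusted data. In *ACM STOC*, 2017.

[7] M. Meister and G. Valiant. A data prism: Semi-verified learning in the small-alpha regime. In *COLT*, 2018.

[8] A. Blum and T. Mitchell. Combining labeled and unlabeled data with co-training. In *COLT*, 1998.

[9] A. Montanari. Estimating random variables from random sparse observations. *European Trans. on Telecommunications*, 19(4), 2008.

[10] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *ACM-SIAM SODA*, 2012.

[11] D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. *J. Machine Learning Research*, 17, 2016.

[12] S. Bubeck, O. Dekel, T. Koren, and Y. Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. In *COLT*, 2015.

[13] D. Foster and A. Krishnamurthy. Efficient first-order contextual bandits: Prediction, allocation, and triangular discrimination. In *NeurIPS*, 2021.

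[14] R. Kaas and J. M. Buhrman. Mean, median and mode in binomial distributions. *Statistica Neerlandica*, 34(1), 1980.

## Appendix

**Proof of Theorem 4.** With these parameters, DSybil recommends uniformly at random unless the voters for some object have total trust at least $c$. After a good random recommendation, it divides seed trust $c/2$ equally among that object's voters of zero trust. It then doubles the trust of all the object's voters.

The adversary puts $M$ fresh identities on every object in every round. These identities have zero trust when they vote. Until the threshold is first reached, a guide that has voted for $j$ consumed objects has trust at most $2^jc/(2M)$. Reaching the threshold therefore requires $\sum_i2^{j_i}\ge2M$, where $j_i$ is this count for guide $i$.

Couple DSybil with an algorithm that always guesses uniformly. The two agree until the threshold is reached. In the guessing run, each $j_i$ is binomial with parameters $\tau$ and $m/(Nu)$, so $E\sum_i2^{j_i}\le Ne^{y/u}$. By Markov's inequality, the runs differ with probability at most $Ne^{y/u}/(2M)$. The guessing run has expected loss $\tau/2$. □

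**Proof of Theorem 5.** Let $k=\lfloor\log_2(M/m)\rfloor+1$. The identities are the pairs $(i,x)\in[N]\times\{0,1\}^k$. Guide $i$ is $(i,x_i)$, for an independent uniform $x_i$. The objects of a round are the pairs $(\xi,a)\in\{0,1\}\times[g]$. The good ones are those with $\xi=\xi_t$, a fresh fair coin.

Suppose that guide $i$ casts its $j$th vote, with $j\le k$, for $(\xi_t,a)$. Every $(i,x)$ that agrees with $x_i$ in its first $j-1$ bits then votes for
$$\big(\xi_t\oplus x(j)\oplus x_i(j),\ a\big).$$
Each object receives at most $m2^{k-1}\le M$ sybil votes.

The bit $x_i(j)$ has not been used before, so it masks $\xi_t$. As long as no guide exceeds $k$ votes, Alice's view is independent of $\xi_t$, and her expected loss in the round is $1/2$.

Let $t_0$ be the minimum in the theorem. Apply Markov's inequality to $2^{\text{votes cast}}$ for each guide. The probability that some guide exceeds $k$ votes within $t_0$ rounds is at most
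$$\frac{N(1+m/N)^{t_0}}{2^{k+1}}\le\frac{Nm\,e^{t_0m/N}}{2M}\le\frac12.$$
Hence $E[L]\ge t_0/4$. □

**Proof of Theorem 6.** *The attack.* The identities are the pairs $(i,\psi)$, where $i\in[N]$ and $\psi$ is a polynomial over $\mathbb F_g$ of degree less than $d$. Guide $i$ is $(i,\psi_i)$, for an independent uniform $\psi_i$.

In round $t$, the good set $G$ is a uniformly random $g$-subset of the $2g$ objects. After the guides vote, the adversary forms a set $G'$ of size $g$. It consists of the objects that received a guide vote, together with uniformly chosen bad objects. The adversary identifies $G'$ with $\mathbb F_g$ by a random bijection.

If guide $i$ voted for $a_i$, then $(i,\psi)$ votes for $a_i-\psi_i(t)+\psi(t)$. Each object receives at most $mg^{d-1}\le M$ sybil votes.

*What Alice sees.* The joint law of $G$, $G'$ and the guide votes is symmetric in $G$ and $G'$. So, given $G'$, the $a_i$ are independent and uniform in $G'$. Alice's view of the votes is determined by $G'$, the bijection, the set of voting indices $i$, and the offsets $a_i-\psi_i(t)$. It is therefore independent of the past and of the $\psi_i$.

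An object of $G'$ is good exactly when some guide voted for it. Given the votes and the $\psi_i$, an object outside $G'$ is good with probability $Q_t/g$, where $Q_t$ counts the objects of $G'$ without a guide vote.

*Removing the feedback outside $G'$.* Put $p_0=(1-1/g)^m$. Then $E[Q_t]=gp_0$. The events that different objects receive no guide vote are negatively correlated, so $\mathrm{Var}(Q_t)\le gp_0(1-p_0)$.

Modify the experiment so that a consumed object outside $G'$ is good with probability $p_0$, independently. The relative entropy of the original experiment with respect to the modified one is at most
$$\sum_tE\,\mathrm{kl}(Q_t/g\,\|\,p_0)\le\sum_t\frac{\mathrm{Var}(Q_t/g)}{p_0(1-p_0)}\le\frac\tau g.$$
By Pinsker's inequality, their total variation distance is at most $1/8$. We now work in the modified experiment.

*Feedback inside $G'$.* Say that guide $i$ is *hit* when Alice consumes the object it voted for. After each round, reveal which indices $i$ were hit. Given everything revealed, the $\psi_i$ remain independent. Each is uniform subject to one prescribed value per hit and at most $\tau$ excluded values at other points.

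Suppose that guide $i$ has fewer than $d$ hits. Given only its prescribed values, $\psi_i$ is uniform at every other point. So, when it votes, it is hit with conditional probability at most
$$\frac{1/g}{1-\tau/g}=\frac1{g-\tau}.$$

Consequently, until some guide has $d$ hits, each recommendation is bad with conditional probability at least
$$\min\left\{1-p_0,\ \Big(1-\frac1{g-\tau}\Big)^m\right\}\ge e^{-3w}.$$
Here we used $w=m/(2g)\ge1/2$ and $\tau+1\le g/16$.

A guide votes in each round with probability $m/N$. So the probability that some guide ever reaches $d$ hits is at most
$$N\binom\tau d\left(\frac{m/N}{g-\tau}\right)^d\le N\left(\frac{2y}g\right)^d\le\frac18.$$

We can thus couple $L$ to be at least a $\mathrm{Binomial}(\tau,e^{-3w})$ variable, except with probability $1/8$. A binomial variable is at least the floor of its mean with probability at least $1/2$ [14]. In the original experiment, therefore,
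$$\Pr\big[L\ge\lfloor\tau e^{-3w}\rfloor\big]\ge\tfrac12-\tfrac18-\tfrac18=\tfrac14.\qquad\square$$
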